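# On the Expansion of Hyperbolic Convolution: A Sharp Brunn–Minkowski Inequality for Möbius Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansive convolution enlarges the support of its input. In Euclidean space, the least possible enlargement is given by the Brunn–Minkowski inequality. We determine it for the hyperbolic convolution of Ghosh, Bose and Das, whose support is a Möbius sum $A\oplus_c B$ in the $n$-dimensional Poincaré Disc. Volume radii are superadditive under this sum when the filter support $A$ is measured with the density $(1-c\|x\|^2)^{-(n+1)/2}$. The exponent cannot be raised, the bound is attained for all prescribed sizes, and we identify all equality cases of positive measure. The result is the borderline case of a sharp inequality for extrapolation along geodesics. We also show that the measure $dx/(1-c\|x\|^2)$ in the definition of the convolution acts as a right Haar measure. Up to constants, it forms with the hyperbolic volume the only pair of measures satisfying the nonunimodular Brunn–Minkowski inequality. This last theorem extends to every symmetric space of nonpositive curvature.

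## I. Introduction

An expansive convolutional layer with filter length $s$ turns a signal of length $N$ into one of length $N+s$, so $L$ layers produce length $N+Ls$. This count has a continuous counterpart. For nonnegative continuous functions on $\mathbb R^n$ with compact supports $A$ and $B$, the convolution has support $A+B$, and
$$|A+B|^{1/n}\ge |A|^{1/n}+|B|^{1/n}.$$
Thus the radius of the ball of equal volume is superadditive, whatever the shapes of the filter and the signal.

In their study of expansive hyperbolic networks, Ghosh, Bose and Das [1] introduce a continuous convolution on the Poincaré Disc $\mathbb D_c^n$. We absorb its inner logarithmic maps into $f$ and $g$, and omit its outer exponential map, which does not affect supports. It then reads
$$(f\circledast g)(x)=\int_{\mathbb D_c^n} f(z)\,g\big((-z)\oplus_c x\big)\,\frac{dz}{1-c\|z\|^2}. \tag{1}$$
Its support is the Möbius sum $A\oplus_cB=\{a\oplus_c b:a\in A,\ b\in B\}$. We ask: *how expansive must this convolution be?*

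Möbius addition is neither commutative nor associative, and its right translations can shrink hyperbolic volume by an arbitrarily large factor. Moreover, the measure in (1) is not the hyperbolic volume. Part of the question is therefore to find out how the sets should be measured.

**Contribution** Our results are as follows. Their proofs are collected in the Appendix.

- We find the exact minimum of the volume of $A\oplus_cB$ over compact sets of given sizes, together with all minimizers and the critical weight for $A$ (Theorem 5).
- We determine for which real $t$ the geodesic version of $tP+(1-t)Q$ satisfies the Brunn–Minkowski inequality for hyperbolic volume radii. Möbius addition corresponds to the endpoint $t=2$ (Theorem 6).
- We characterize the measure in (1) by a second sharp Brunn–Minkowski inequality, valid for gyro-addition on all symmetric spaces of nonpositive curvature (Theorem 8).

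## II. A Motivating Example

**Setup** Let $c=1$, and let $P,Q$ be hyperbolic balls of radii $u,v>0$ with a common centre $m$. Take $A=2\otimes P$ as the support of the filter and $B=-Q$ as the support of the signal. Lemma 2 below shows that $A\oplus B$ is the ball of radius $2u+v$ about $m$, and that
$$\int_A\frac{dx}{(1-\|x\|^2)^{\gamma}}=\int_P\big(\cosh d(0,p)\big)^{2\gamma-n-1}\,d\mathrm{vol}(p).$$

**Observation** Move $m$ towards the boundary. The volumes of $B$ and $A\oplus B$ stay fixed, while the integral tends to infinity whenever $\gamma>(n+1)/2$. For $n\ge2$ this includes the hyperbolic volume of $A$, which corresponds to $\gamma=n$. The naive Brunn–Minkowski inequality therefore fails by an unbounded factor. At $\gamma=(n+1)/2$ the integral does not depend on $m$. We will prove that these pairs are then exactly the minimizers.

## III. Related Works

### Gyro-Addition in Learning and Analysis

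Möbius addition [3] entered deep learning as the bias operation of hyperbolic networks [2]. Related operations are used on positive definite matrices [5] and other symmetric spaces [6]. Ferreira [4] develops harmonic analysis on the Möbius gyrogroup. We know of no earlier Brunn–Minkowski inequality for these sums.

### Brunn–Minkowski Inequalities in Curved Spaces

Cordero-Erausquin, McCann and Schmuckenschläger [7] treat geodesic interpolation, $0<t<1$. In hyperbolic space their bound degenerates as the sets move apart. Assouline and Klartag [8] recover a sharp inequality in the hyperbolic plane by interpolating along horocycles, and Assouline [9] studies magnetic geodesics. Li and Xu [10] develop a theory of horospherical sums. Our operation uses ordinary geodesics, continued beyond their endpoints.

### Brunn–Minkowski Inequalities in Groups

The result closest in form to Theorem 8 is the inequality of Jing, Tran and Zhang [11] for locally compact groups, which involves both Haar measures. Sharp Young inequalities on such groups are studied in [12]. These results do not cover our problem. The translations $y\mapsto a\oplus_c y$ form an $n$-dimensional subset of an isometry group of dimension $n(n+1)/2$, so they have Haar measure zero. The paper [11] also raises the problem of finding the exact minimum and the minimizers for prescribed measures. Theorem 5 solves its analogue for Möbius addition.

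### Transport and Symmetrization

Our Jacobian estimate adapts that of [7] to plans that *maximize* distance. We combine it with partial transport, studied for the minimization problem in [17], [18]. The resulting layer-by-layer count resembles McCrudden's spillover argument, as described in [11]. We also use a theorem of Bezdek [13], which extends work of Gao, Hug and Schneider [14]. Our treatment of its equality case follows the two-point symmetrization arguments of [13], [15], [16].

## IV. Preliminaries

Throughout, $n\ge2$ and the compact sets under consideration are nonempty.

**Symmetric Spaces and Jacobi Fields** Let $M$ be an $n$-dimensional simply connected symmetric space of nonpositive curvature [19]. We write $d$ for its distance, $\mathrm{vol}$ for its volume, and $\mathbb B(m,u)$ for a closed ball. Each $\exp_p$ is a diffeomorphism, with inverse $\log_p$. The point reflection $s_p(q)=\exp_p(-\log_pq)$ is an isometry.

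For $\xi=\log_pq$, let $K=K(p,q)$ be the nonnegative square root of the Jacobi operator $Y\mapsto-R(Y,\xi)\xi$. In a parallel frame along $a\mapsto\exp_p(a\xi)$, Jacobi fields solve $Y''=K^2Y$. Consequently, $\frac12d^2(\cdot,q)$ has gradient $-\log_pq$ and Hessian $K\coth K$ at $p$. Functions of $K$ are extended by continuity at the eigenvalue $0$. For $a>0$, put
$$J_a(p,q)=\det\frac{\sinh aK}{\sinh K},\qquad C(p,q)=\det\cosh K .$$
Both are symmetric in $p,q$ and invariant under isometries. We have $J_1=1$ and $J_2=2^nC$. The diffeomorphism $p\mapsto\exp_q(a\log_qp)$ has Jacobian $J_a(p,q)$.

**Poincaré Disc Model** The disc $\mathbb D_c^n=\{x:c\|x\|^2<1\}$ carries the metric $2\|dx\|/(1-c\|x\|^2)$. For $\gamma\in\mathbb R$, set
$$d\lambda_\gamma=(1-c\|x\|^2)^{-\gamma}dx,\qquad \gamma_*=\frac{n+1}{2}.$$
Thus $\mathrm{vol}=2^n\lambda_n$, and (1) uses $\lambda_1$. Let $r_\gamma(A)$ be the hyperbolic radius of the ball centred at $0$ with the same $\lambda_\gamma$-measure as $A$. We call $r=r_n$ the *volume radius*.

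Rescaling by $\sqrt c$ reduces all our statements to $c=1$, which we assume whenever $c$ is not displayed. A ball of radius $u$ then has volume $V(u)=\omega\int_0^u\sinh^{n-1}x\,dx$, where $\omega$ is the area of the Euclidean unit sphere. With $d=d(p,q)$,
$$J_a=J_a(d)=a\Big(\frac{\sinh ad}{\sinh d}\Big)^{n-1},\qquad C=\cosh^{n-1}d. \tag{2}$$
Since $x\coth x$ increases on $(0,\infty)$, the function $J_a$ is strictly increasing for $a>1$.

**Gyrovector Operations** Möbius addition is
$$x\oplus_cy=\frac{(1+2c\langle x,y\rangle+c\|y\|^2)x+(1-c\|x\|^2)y}{1+2c\langle x,y\rangle+c^2\|x\|^2\|y\|^2},$$
and Möbius scalar multiplication is $a\otimes_cx=\exp_0(a\log_0x)$. The map $y\mapsto x\oplus_cy$ is an isometry with inverse $y\mapsto(-x)\oplus_cy$ [3].

**Cited Results** Besides standard facts about symmetric spaces and matrices, we use the following.

**(F1)** *Kantorovich duality* [20, Theorem 5.10]. Let $P,Q$ be compact and let $k$ be continuous on $P\times Q$. If a probability measure $\pi$ maximizes $\int k\,d\pi$ among measures with its marginals, then there are continuous $\phi,\psi$ with $\phi(p)+\psi(q)\ge k(p,q)$, with equality on $\operatorname{supp}\pi$.

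**(F2)** *Alexandrov's theorem* [20, Theorem 14.1]. At almost every point, a locally semiconvex function has a second-order expansion with a symmetric Hessian $H$. At these points its gradient, on the set where it exists, is differentiable with covariant derivative $H$.

**(F3)** *Change of variables* [21, Lemma 5.5.3], applied in charts. Let $F$ be injective and approximately differentiable on a Borel set of full measure for a probability measure $f\,\mathrm{vol}$. The image measure under $F$ has a density $h$ if and only if $\det DF\ne0$ almost everywhere for $f\,\mathrm{vol}$. In that case $f=(h\circ F)|\det DF|$ almost everywhere for $f\,\mathrm{vol}$.

**(F4)** *Bezdek's theorem* [13, Theorem 1]. In hyperbolic space, write $P^\delta=\bigcap_{p\in P}\mathbb B(p,\delta)$. If $P$ is compact of positive volume and $P_*$ is a ball of the same volume, then $\mathrm{vol}(P^\delta)\le\mathrm{vol}(P_*^\delta)$ for every $\delta>0$.

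## V. Proposed Method

We first remove the origin from the problem.

**Definition 1 (Geodesic Combination).** For $t\in\mathbb R$ and $p,q\in M$, let $z_t(p,q)=\exp_q(t\log_qp)$. For compact $P,Q$, put
$$Z_t(P,Q)=z_t(P\times Q),\qquad \Delta(P,Q)=\max_{p\in P,\,q\in Q}d(p,q).$$

In Euclidean space, $Z_t(P,Q)=tP+(1-t)Q$. In general, $z_t(p,q)=z_{1-t}(q,p)$ and $z_2(p,q)=s_p(q)$.

**Lemma 2.** *The following hold in the Poincaré Disc.*

1. *$x\oplus y=z_2(\frac12\otimes x,-y)$.*
2. *For compact $P$, $\lambda_\gamma(2\otimes P)=\int_P(\cosh d(0,p))^{2\gamma-n-1}d\mathrm{vol}(p)$. In particular, $r_{\gamma_*}(2\otimes P)=2r(P)$.*
3. *For $t\ge1$, $Z_t(\mathbb B(m,u),\mathbb B(m,v))=\mathbb B(m,tu+(t-1)v)$.*
4. *If $f,g\ge0$ are continuous with compact supports, then $\operatorname{supp}(f\circledast g)=\operatorname{supp}f\oplus\operatorname{supp}g$.*

The first identity is the usual way of defining gyro-addition on a symmetric space. We attach a measure to it.

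**Definition 3 (Gyro-Addition and Its Measure).** Fix $o\in M$, and let $x/2$ denote the midpoint of $o$ and $x$. Set
$$x\oplus y=s_{x/2}(s_oy),\qquad \ell(x)=C(o,x/2)^{-2},\qquad d\lambda=\ell\,d\mathrm{vol}.$$

On the disc with $o=0$, we have $\ell(x)=(1-\|x\|^2)^{n-1}$. Hence $\lambda=2^n\lambda_1$ is the measure in (1), up to normalization.

**Remark 4.** To bound $\mathrm{vol}\,Z_t(P,Q)$, we remove from $P$ and $Q$ thin layers that are as far apart as possible. Pairs from these layers produce points that the remaining sets cannot produce. For $t\ge2$, the volume gained increases with the distance between the layers, and that distance is at least what it would be for concentric balls. We choose the relative thickness of the layers so that the estimate loses nothing for balls.

## VI. Theoretical Analyses

Our main result answers the question of Section I.

**Theorem 5.** *Let $c>0$ and $\gamma\in\mathbb R$. The inequality*
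$$r(A\oplus_cB)\ \ge\ r_\gamma(A)+r(B) \tag{3}$$
*holds for all compact $A,B\subset\mathbb D_c^n$ if and only if $\gamma\le(n+1)/2$. For sets of positive measure, the equality cases are as follows.*

- *If $\gamma=(n+1)/2$, equality holds exactly when $\frac12\otimes_cA$ and $-B$ are concentric hyperbolic balls.*
- *If $\gamma<(n+1)/2$, and in particular for the measure in (1), equality holds exactly when $A$ and $B$ are balls centred at the origin.*

It follows from the case $t=2$ of an isometry-invariant statement.

**Theorem 6.** *In hyperbolic space, the inequality*
$$r\big(Z_t(P,Q)\big)\ \ge\ |t|\,r(P)+|1-t|\,r(Q) \tag{4}$$
*holds for all compact $P,Q$ if and only if $t\in(-\infty,-1]\cup\{0,1\}\cup[2,\infty)$. If $t\le-1$ or $t\ge2$, and both sets have positive volume, equality holds exactly for concentric balls.*

**Remark 7.** No convexity or symmetry is assumed. In Euclidean space, (4) holds for every $t$, and the extremal pairs include all suitably homothetic convex bodies. Negative curvature removes the nontrivial values of $t$ in $(-1,2)$ and leaves only concentric balls as extremal pairs.

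The next theorem explains the measure in (1).

**Theorem 8.** *Let $M$ be a simply connected symmetric space of nonpositive curvature and dimension $n$. For all compact $A,B\subset M$ of positive volume,*
$$\left(\frac{\lambda(A)}{\lambda(A\oplus B)}\right)^{1/n}+\left(\frac{\mathrm{vol}(B)}{\mathrm{vol}(A\oplus B)}\right)^{1/n}\le1. \tag{5}$$
*Neither the exponent $1/n$ nor the constant $1$ can be lowered. The inequality is strict if $M$ is not flat.*

*Conversely, suppose that (5) holds for all compact sets with nonempty interior when $\lambda,\mathrm{vol}$ are replaced by Radon measures $m_1,m_2$ of full support and $1/n$ by any fixed positive exponent. Then $m_1$ is a multiple of $\lambda$, and $m_2$ is a multiple of $\mathrm{vol}$.*

**Remark 9.** In the group inequality of [11], the two measures are the right and left Haar measures. Here $\lambda$ replaces the right Haar measure, although we only have $\lambda(A\oplus b)\ge\lambda(A)$ in place of invariance.

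The proofs rest on four lemmas. The first is a transport estimate. From now on we write $\tau=t-1$.

**Lemma 10.** *Let $t>1$. Let $\pi$ be a compactly supported probability measure on $M\times M$ with marginals $f\,\mathrm{vol}$ and $g\,\mathrm{vol}$, which maximizes $\int d^2\,d\pi$ among measures with these marginals. Then $(z_t)_\#\pi$ has a density $h$, and for $\pi$-almost every $(p,q)$,*
$$h(z_t(p,q))^{-1/n}\ge\Big(\frac{J_t(p,q)}{f(p)}\Big)^{1/n}+\Big(\frac{J_\tau(p,q)}{g(q)}\Big)^{1/n}.$$

The second removes one pair of layers in hyperbolic space. Put
$$\Theta(\delta,\alpha,\beta)=\Big[(J_t(\delta)\alpha)^{1/n}+(J_\tau(\delta)\beta)^{1/n}\Big]^n .$$
This function is homogeneous of degree one in $(\alpha,\beta)$. For $t\ge2$ and $\alpha,\beta>0$, it is strictly increasing in $\delta$.

**Lemma 11.** *Let $t\ge2$, let $P,Q$ be compact subsets of hyperbolic space, and let $0<\alpha<\mathrm{vol}(P)$ and $0<\beta<\mathrm{vol}(Q)$. There are compact $P'\subset P$ and $Q'\subset Q$ with $\mathrm{vol}(P\setminus P')\le\alpha$, $\mathrm{vol}(Q\setminus Q')\le\beta$, and*
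$$\mathrm{vol}\,Z_t(P,Q)\ge\mathrm{vol}\,Z_t(P',Q')+\Theta\big(\Delta(P',Q'),\alpha,\beta\big).$$

The third is (F4) together with its equality case.

**Lemma 12.** *Compact sets $P,Q$ of positive hyperbolic volume satisfy $\Delta(P,Q)\ge r(P)+r(Q)$. Equality holds only for concentric balls.*

The last is needed only for Theorem 8.

**Lemma 13.** *If $m$ is the midpoint of $x,w\in M$, then $C(x,p)\,C(p,w)\ge C(x,m)^2$ for every $p\in M$. Equality forces $p$ and $m$ to have the same component in the non-Euclidean factor of $M$.*

## VII. Applications & Results

### A. Deep Hyperbolic Convolution

Let $h_0,f_1,\dots,f_L$ be nonzero, nonnegative, continuous and compactly supported, and put $h_k=f_k\circledast h_{k-1}$. Lemma 2 and Theorem 5 give
$$r(\operatorname{supp}h_L)\ \ge\ r(\operatorname{supp}h_0)+\sum_{k=1}^Lr_{\gamma_*}(\operatorname{supp}f_k),$$
with equality when all supports are centred balls. This is the hyperbolic counterpart of the count $N+Ls$.

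Since $\sinh(x+a)\ge e^a\sinh x$ for $a,x\ge0$, layer $k$ multiplies the volume of the support by at least $\exp\big((n-1)\sqrt c\,r_{\gamma_*}(\operatorname{supp}f_k)\big)$. For fixed sets, letting $c\to0$ in (3) recovers the classical Brunn–Minkowski inequality.

### B. Positive Definite Matrices

On positive definite $k\times k$ matrices with the affine-invariant metric and $o=I$, we have $X\oplus Y=X^{1/2}YX^{1/2}$ and $n=k(k+1)/2$. If $X$ has eigenvalues $x_i$, then $K(I,X^{1/2})$ has eigenvalues $\frac14|\log(x_i/x_j)|$ for $i\le j$. Thus (5) holds for this product with
$$d\mathrm{vol}\propto(\det X)^{-(k+1)/2}\,dX,\qquad d\lambda\propto\prod_{i\le j}\big(\sqrt{x_i}+\sqrt{x_j}\big)^{-2}\,dX .$$

## VIII. Conclusion & Future Works

We have determined the least expansion of hyperbolic convolution and the supports that attain it, and we have characterized the measure in its definition. Two questions remain. The first is whether Theorem 5 extends from supports to a rearrangement inequality for the values of the convolution. The second is the exact minimum in other symmetric spaces, where Lemma 10 is available but we have no substitute for Lemma 12.

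## Appendix: Proofs

### Proof of Lemma 2

(1) The isometry $y\mapsto x\oplus y$ sends $0$ to $x$, with differential $(1-\|x\|^2)I$. For $p=\frac12\otimes x$, the isometry $s_ps_0$ also sends $0$ to $x$. Its differential is parallel transport along the diameter through $x$, which is a positive multiple of $I$. The two isometries therefore coincide. Finally, $s_0y=-y$.

(2) The map $p\mapsto x=2\otimes p$ has Jacobian $2^n\cosh^{n-1}d(0,p)$ by (2), and $\|x\|=\tanh d(0,p)$. Substituting into $d\lambda_\gamma=2^{-n}(1-\|x\|^2)^{n-\gamma}d\mathrm{vol}$ gives the formula. In particular, $\lambda_{\gamma_*}(2\otimes P)=\mathrm{vol}(P)$, while $2\otimes\mathbb B(0,u)=\mathbb B(0,2u)$.

(3) We have $d(m,z_t(p,q))\le d(m,p)+\tau d(p,q)\le tu+\tau v$. Pairs lying on geodesics through $m$ produce every point of the ball.

(4) By continuity, $(f\circledast g)(x)>0$ exactly when $x=z\oplus y$ with $f(z)>0$ and $g(y)>0$. Now take closures. ∎

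### Proof of Lemma 10

Let $\Gamma=\operatorname{supp}\pi\subset P\times Q$ with $P,Q$ compact, and take $\phi,\psi$ from (F1) with $k=d^2/2$. Replace $\phi$ by
$$\phi(p)=\max_{q\in Q}\big(\tfrac12d^2(p,q)-\psi(q)\big),\qquad p\in M.$$
This preserves the inequality in (F1) and the equality on $\Gamma$. The new function is locally semiconvex, being a maximum of functions with locally uniformly bounded second derivatives.

For $(p,q)\in\Gamma$, the function $\phi-\frac12d^2(\cdot,q)$ has a minimum at $p$. Wherever $\phi$ is differentiable, this gives
$$q=T(p):=\exp_p(-\nabla\phi(p)),\qquad z_t(p,q)=F(p):=\exp_p(\tau\nabla\phi(p)).$$
By the symmetric argument, almost every $q$ has at most one partner in $\Gamma$. Hence $T$ is injective on a set of full $f\,\mathrm{vol}$-measure and sends $f\,\mathrm{vol}$ to $g\,\mathrm{vol}$.

*Injectivity of $F$.* Suppose that $(p,q),(p',q')\in\Gamma$ have the same image $w$ under $z_t$. Write
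$$a=d(p,q),\quad a'=d(p',q'),\quad e=d(p,q'),\quad e'=d(p',q).$$
The potentials give $e^2+e'^2\le a^2+a'^2$. The triangle and Cauchy–Schwarz inequalities give
$$ta'=d(w,q')\le\tau a+e\le\sqrt{t(\tau a^2+e^2)} .$$
Thus $ta'^2\le\tau a^2+e^2$, and likewise $ta^2\le\tau a'^2+e'^2$. Adding gives $a^2+a'^2\le e^2+e'^2$, so equality holds throughout. It follows that $e=a=a'$, and that $p$ lies on the segment $[q',w]$ at distance $a'$ from $q'$. Hence $p=p'$.

*Jacobians.* Let $(p,q)\in\Gamma$ with $p$ as in (F2), and let $H$ be the Hessian of $\phi$ at $p$. The minimum property shows that $N=H-K\coth K$ is positive semidefinite. In a parallel frame, the Jacobi equation shows that $p\mapsto\exp_p(b\nabla\phi(p))$ has approximate differential $\cosh bK+\frac{\sinh bK}{K}H$. Taking $b=-1$ and $b=\tau$ gives
$$DT=-\frac{\sinh K}{K}\,N,\qquad DF=\frac{\sinh\tau K}{K}\Big(\frac{K\sinh tK}{\sinh K\,\sinh\tau K}+N\Big).$$
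The first matrix in parentheses is positive definite. Minkowski's determinant inequality therefore yields
$$(\det DF)^{1/n}\ge J_t^{1/n}+\big(J_\tau\,|\det DT|\big)^{1/n}>0 .$$
By (F3), the density $h$ exists, and $f=(g\circ T)|\det DT|=(h\circ F)\det DF$ almost everywhere for $f\,\mathrm{vol}$. Dividing the last display by $f^{1/n}$ proves the lemma. ∎

### Proof of Lemma 11

Consider the probability measures $\pi$ on $P\times Q$ whose marginals satisfy
$$\pi_1\le\alpha^{-1}\mathrm{vol}|_P,\qquad \pi_2\le\beta^{-1}\mathrm{vol}|_Q .$$
They form a nonempty weakly compact set. Choose one that maximizes $\int d^2\,d\pi$, and put
$$\mu=\alpha^{-1}\mathrm{vol}|_P-\pi_1,\quad \nu=\beta^{-1}\mathrm{vol}|_Q-\pi_2,\quad P'=\operatorname{supp}\mu,\quad Q'=\operatorname{supp}\nu .$$
Then $\mathrm{vol}(P\setminus P')=\alpha\,\pi_1(P\setminus P')\le\alpha$, and similarly for $Q$. In particular, $P',Q'$ have positive volume and $\delta:=\Delta(P',Q')>0$.

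*Exchange inequalities.* We claim that for $(p,q)\in\operatorname{supp}\pi$, $p'\in P'$ and $q'\in Q'$,
$$d(p',q)\le d(p,q),\qquad d(p',q')\le d(p,q). \tag{6}$$
Let $\eta,\bar\mu,\bar\nu$ be the normalized restrictions of $\pi,\mu,\nu$ to small neighbourhoods of $(p,q),p',q'$. Let $\eta_2$ be the second marginal of $\eta$. For small $\varepsilon>0$, both
$$\pi+\varepsilon(\bar\mu\times\eta_2-\eta)\qquad\text{and}\qquad\pi+\varepsilon(\bar\mu\times\bar\nu-\eta)$$
are admissible. If one of the inequalities (6) failed, the corresponding measure would have larger cost for sufficiently small neighbourhoods. This proves (6). In particular, $d(p,q)\ge\delta$ on $\operatorname{supp}\pi$.

*The image of $\pi$ avoids $Z_t(P',Q')$.* Suppose that $w=z_t(p,q)=z_t(p',q')$ for points as above, and put $a=d(p,q)>0$. By (6),
$$ta=d(w,q)\le d(w,p')+d(p',q)=\tau d(p',q')+d(p',q)\le ta .$$
Thus $p'$ lies on $[q,w]$ at distance $a$ from $q$, so $p=p'\in P'$. Also by (6), $P'\subset\mathbb B(q,a)$, and $p$ lies on the boundary of this ball. Hence $p$ belongs to $P'$ but is not a density point of $P'$. Such points form a set of volume zero, and therefore of $\pi_1$-measure zero.

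It follows that $(z_t)_\#\pi$ is concentrated on $Z_t(P,Q)\setminus Z_t(P',Q')$. The measure $\pi$ is optimal for its own marginals. By Lemma 10 and the monotonicity of $J_t$ and $J_\tau$, its image has density at most $1/\Theta(\delta,\alpha,\beta)$. This image has mass one, so the difference set has volume at least $\Theta(\delta,\alpha,\beta)$. ∎

### Proof of Lemma 12

Put $\delta=\Delta(P,Q)$. Then $Q\subset P^\delta$. The set $P_*^\delta$ in (F4) thus has positive volume, and it is a ball of radius $\delta-r(P)$. This proves the inequality.

Suppose that equality holds. Applying the inequality to $(Q^\delta,Q)$ shows that $P\subset Q^\delta$ has full volume in $Q^\delta$. Since $P$ is closed and $Q^\delta$ is a convex body, $P=Q^\delta$. Similarly, $Q=P^\delta$. Thus both members of every equality pair are convex, and it suffices to prove that $P$ is a ball.

*Symmetrization.* Let $W$ be a closed half-space, and let $\sigma$ be the reflection in its boundary. The compact set
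$$P_W=(P\cap\sigma P)\cup\big((P\cup\sigma P)\cap W\big)$$
has the same volume as $P$. Define $Q_W$ in the same way.

We check that $d(p,q)\le\delta$ for $p\in P_W$ and $q\in Q_W$. This is immediate if $p\in P\cap\sigma P$ or $q\in Q\cap\sigma Q$. Otherwise both points lie in $W$. Then $d(p,q)$ is the least distance between $\{p,\sigma p\}$ and $\{q,\sigma q\}$, and one of these four pairs lies in $P\times Q$. Hence $(P_W,Q_W)$ is again an equality pair, and $P_W$ is convex.

*Normals.* Choose $x\in\partial P$ where a ball contained in $P$ touches the boundary. Then $P$ has a unique unit outer normal $\xi$ at $x$. Given $y\in\partial P\setminus\{x\}$, let $\sigma$ be the reflection exchanging $x$ and $y$, and take $W\ni x$. Near $x$, the set $P_W$ coincides with $P\cup\sigma P$.

Because $P=Q^\delta$, each of $P$ and $\sigma P$ lies in a ball with $x$ on its boundary. Since $n\ge2$, some direction at $x$ has nonnegative inner product with the outer normals of both balls. The geodesic in that direction leaves both balls immediately, so $x\in\partial P_W$.

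A supporting hyperplane of $P_W$ at $x$ supports $P$ and $\sigma P$ locally, and hence globally by convexity. Its outer normal must be $\xi$. Therefore $d\sigma(\xi)$ is an outer normal of $P$ at $y$.

*Conclusion.* Place $x$ at the origin of the disc, and put $\chi(y)=\langle y,\xi\rangle/\|y\|^2$. This function is negative on $P\setminus\{0\}$, since $P$ lies in a ball with outer normal $\xi$ at $0$. Its level set through $y$, with $0$ added, is the Euclidean sphere through $0$ and $y$ that is normal to $\xi$ at $0$.

The reflection $\sigma$ is a Euclidean inversion exchanging $0$ and $y$, so it preserves this sphere. By conformality, $\nabla\chi(y)$ is parallel to the outer normal $d\sigma(\xi)$. Hence $\chi$ has derivative zero almost everywhere along each Lipschitz curve in $\partial P\setminus\{0\}$. Such curves connect this set, so $\chi$ is constant on it. Thus $\partial P$ lies in a Euclidean sphere. It follows that $P$ is a Euclidean ball inside the disc, that is, a hyperbolic ball. ∎

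### Proof of Lemma 13

Write $M=\mathbb R^k\times M_0$ with $M_0$ of noncompact type or a point. The function $C$ depends only on the components in $M_0$, so we may assume that $M$ is of noncompact type.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $m$ of the Lie algebra of the isometry group, and let $\kappa$ be the Killing form. Give $\mathfrak p$ the inner product $\kappa$ and $\mathfrak k$ the inner product $-\kappa$. For $y=gm$, put $\mathfrak p_y=\mathrm{Ad}(g)\mathfrak p$. The form $\kappa$ is positive definite on this $n$-dimensional space. Hence $\mathfrak p_y$ is the graph of a linear map $S_y:\mathfrak p\to\mathfrak k$ with $\|S_y\|<1$.

For $X\in\mathfrak p$, the Jacobi operator is $(\mathrm{ad}X)^2|_{\mathfrak p}$, and the $\mathfrak p$-component of $e^{\mathrm{ad}X}|_{\mathfrak p}$ is $\cosh(\mathrm{ad}X)|_{\mathfrak p}$. Therefore $C(y,y')=|\det(\kappa(e_i,e_j'))|$ for $\kappa$-orthonormal bases of $\mathfrak p_y$ and $\mathfrak p_{y'}$. This holds first for $y=m$, and then for all $y$ by invariance. In terms of graphs,
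$$C(y,y')=\frac{|\det(I-S_y^*S_{y'})|}{\sqrt{\det(I-S_y^*S_y)\,\det(I-S_{y'}^*S_{y'})}} .$$
We have $S_m=0$. The Cartan involution exchanges $\mathfrak p_x$ and $\mathfrak p_w$, so $S_w=-S_x$. With $E=S_x^*S_p$, this gives
$$\frac{C(x,p)\,C(p,w)}{C(x,m)^2}=\frac{|\det(I-E^2)|}{\det(I-S_p^*S_p)} .$$

Let $\zeta_i$ be the eigenvalues of $E$. Weyl's inequality [22] states that $\sum_i|\zeta_i|^{2j}\le\operatorname{tr}\big((E^*E)^j\big)$ for $j\ge1$. Summing with weights $1/j$ gives the middle step in
$$|\det(I-E^2)|\ge\prod_i(1-|\zeta_i|^2)\ge\det(I-E^*E)\ge\det(I-S_p^*S_p).$$
The last step follows from $E^*E\le\|S_x\|^2S_p^*S_p$, and it is strict unless $S_p=0$. In that case $C(m,p)=1$, so $K(m,p)=0$. Since the Ricci curvature is negative definite, this forces $p=m$. ∎

### Proof of Theorem 6

*The excluded values of $t$.* For $0<|t|<1$, let $P$ be a unit ball and $Q=\{q\}$. As $q$ recedes to infinity,
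$$\mathrm{vol}\,Z_t(P,Q)=\int_PJ_{|t|}(d(p,q))\,d\mathrm{vol}(p)\longrightarrow0,$$
so (4) fails. By the symmetry $t\leftrightarrow1-t$, it also fails for $0<|1-t|<1$. The cases $t=0,1$ are trivial. By the same symmetry, it remains to treat $t\ge2$.

*The inequality.* Replacing $P,Q$ by closed neighbourhoods and letting these shrink, we may assume that $u_0=r(P)$ and $v_0=r(Q)$ are positive. For $u,v\ge0$, put
$$\delta=u+v,\qquad \rho=tu+\tau v,\qquad a=\frac{\sinh t\delta}{\sinh\delta}\sinh u,\qquad b=\frac{\sinh\tau\delta}{\sinh\delta}\sinh v .$$
Since $t\delta=\rho+v$ and $\tau\delta=\rho-u$, the addition formula gives $a+b=\sinh\rho$.

Solve the system
$$\dot u=a/t,\qquad \dot v=b/\tau,\qquad (u(0),v(0))=(u_0,v_0)$$
backwards in time $\theta$. The vector field is smooth, leaves the axes invariant, and has positive components in the open quadrant. The solution therefore exists for all $\theta\le0$ and stays in $(0,u_0]\times(0,v_0]$. As $\dot\rho=\sinh\rho$, we have $\rho\to0$ when $\theta\to-\infty$.

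By (2), $J_t(\delta)\frac{d}{d\theta}V(u)=\omega a^n$ and $J_\tau(\delta)\frac{d}{d\theta}V(v)=\omega b^n$. Hence
$$\Theta\Big(\delta,\tfrac{d}{d\theta}V(u),\tfrac{d}{d\theta}V(v)\Big)=\omega(a+b)^n=\tfrac{d}{d\theta}V(\rho). \tag{7}$$

Fix $\bar\theta<0$ and a partition $0=\theta_0>\dots>\theta_k=\bar\theta$. Write $u_j=u(\theta_j)$ and $v_j=v(\theta_j)$. Starting from $(P_0,Q_0)=(P,Q)$, apply Lemma 11 successively with
$$\alpha_j=V(u_{j-1})-V(u_j),\qquad\beta_j=V(v_{j-1})-V(v_j).$$
By induction, the resulting sets satisfy $r(P_j)\ge u_j$ and $r(Q_j)\ge v_j$, so each application is permitted. Lemma 12 gives $\Delta(P_j,Q_j)\ge u_j+v_j$. Therefore
$$\mathrm{vol}\,Z_t(P,Q)\ge\sum_{j=1}^k\Theta(u_j+v_j,\alpha_j,\beta_j).$$
By homogeneity, continuity and (7), the sum tends to $V(\rho(0))-V(\rho(\bar\theta))$ as the mesh tends to zero. Letting $\bar\theta\to-\infty$ proves (4).

*Equality.* Concentric balls give equality by Lemma 2. Conversely, assume equality with $u_0,v_0>0$. Let $P_e,Q_e$ be the supports of $\mathrm{vol}|_P$ and $\mathrm{vol}|_Q$.

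Suppose that $\Delta(P_e,Q_e)>u_0+v_0$. Then there are $\delta_1>u_0+v_0$ and subsets of $P$ and $Q$ of positive volume whose mutual distances all exceed $\delta_1$. Apply Lemma 11 once, with
$$\alpha=V(u_0)-V(u(-\varepsilon)),\qquad\beta=V(v_0)-V(v(-\varepsilon)).$$
For small $\varepsilon$, the sets $P',Q'$ still meet those subsets, so $\Delta(P',Q')\ge\delta_1$. Using (4) for $P',Q'$, we get
$$\mathrm{vol}\,Z_t(P,Q)\ge V(\rho(-\varepsilon))+\Theta(\delta_1,\alpha,\beta)=V(\rho(0))+c_1\varepsilon+o(\varepsilon).$$
Here $c_1>0$, by (7) and the strict monotonicity of $\Theta$ in its first argument. This contradicts equality.

By Lemma 12, it follows that $P_e=\mathbb B(m,u_0)$ and $Q_e=\mathbb B(m,v_0)$ for some $m$. The set $Z_t(P_e,Q_e)=\mathbb B(m,\rho(0))$ already accounts for the whole volume of $Z_t(P,Q)$.

If there were a point $p\in P\setminus P_e$, the point of $\partial Q_e$ opposite to $p$ would be sent by $z_t(p,\cdot)$ to distance $t\,d(m,p)+\tau v_0>\rho(0)$ from $m$. This map is a homeomorphism, so $Z_t(P,Q)$ would contain a nonempty open set outside $\mathbb B(m,\rho(0))$, which is impossible. Thus $P=P_e$, and the same argument gives $Q=Q_e$. ∎

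### Proof of Theorem 8

*The inequality.* Push $\lambda|_A/\lambda(A)$ forward by $x\mapsto p=x/2$. The inverse map has Jacobian $2^nC(o,p)$, so the image measure has density
$$f(p)=\frac{2^n}{C(o,p)\,\lambda(A)}\qquad\text{on }\{x/2:x\in A\}.$$
Let $g=1/\mathrm{vol}(B)$ on $s_oB$. Take a coupling $\pi$ of these measures that maximizes $\int d^2\,d\pi$, and apply Lemma 10 with $t=2$. The point $w=s_pq$ lies in $A\oplus B$, and $C(p,q)=C(p,w)$. Lemma 13 gives
$$\frac{J_2(p,q)}{f(p)}=\lambda(A)\,C(o,p)\,C(p,w)\ge\frac{\lambda(A)}{\ell(w)} . \tag{8}$$
Thus, $\pi$-almost everywhere,
$$1\ge\Big(\lambda(A)\frac{h(w)}{\ell(w)}\Big)^{1/n}+\big(\mathrm{vol}(B)\,h(w)\big)^{1/n}.$$
Integrate this inequality against $\pi$. Jensen's inequality for the convex decreasing function $s\mapsto s^{-1/n}$ gives
$$\int(h/\ell)^{1/n}h\,d\mathrm{vol}\ge\Big(\int_{\{h>0\}}\ell\,d\mathrm{vol}\Big)^{-1/n}\ge\lambda(A\oplus B)^{-1/n}.$$
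The same estimate with $1$ in place of $\ell$ handles the second term and proves (5).

*Strictness and sharpness.* Equality in (8) forces $p$ and $w/2$ to have the same non-Euclidean component. Then $q=s_pw$ and $o=s_{w/2}w$ also have the same non-Euclidean component. If $M$ is not flat, this event has $\pi$-measure zero, so (5) is strict.

For $0<\vartheta<1$, take $A=\mathbb B(o,\vartheta\varepsilon)$ and $B=\mathbb B(o,(1-\vartheta)\varepsilon)$. Then $A\oplus B=\mathbb B(o,\varepsilon)$. As $\varepsilon\to0$, the two ratios in (5) tend to $\vartheta^n$ and $(1-\vartheta)^n$. This proves both sharpness claims.

*Uniqueness.* The hypothesis gives $m_1(A)\le m_1(A\oplus B)$. By shrinking closed neighbourhoods, we obtain $m_1(A)\le m_1(A\oplus b)$ for every compact $A$ and every point $b$. The map $x\mapsto x\oplus b$ is a diffeomorphism. Applying this inequality to level sets gives
$$\int\varphi(x\oplus b)\,dm_1(x)\le\int\varphi\,dm_1\qquad(0\le\varphi\in C_c^\infty(M)),$$
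with equality at $b=o$. The derivative in $b$ therefore vanishes at $o$:
$$\int X_\xi\varphi\,dm_1=0,\qquad X_\xi(x)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}x\oplus\exp_o(\varepsilon\xi),\quad\xi\in T_oM .$$
By linearity, this holds for all test functions $\varphi$.

By (5), the same identity holds for $\lambda$, so each $X_\xi$ is divergence-free with respect to $\lambda$. The distribution $dm_1/d\lambda$ is thus annihilated by every $X_\xi$. These fields span each tangent space, because $b\mapsto x\oplus b$ is a diffeomorphism. Hence the distribution is constant.

For $m_2$, we have $m_2(B)\le m_2(a\oplus B)$. The same argument applies with $\mathrm{vol}$ in place of $\lambda$ and with the fields $\frac{d}{d\varepsilon}\big|_{\varepsilon=0}\exp_o(\varepsilon\xi)\oplus y$. ∎

### Proof of Theorem 5

Put $P=\frac12\otimes A$ and $Q=-B$. By Lemma 2,
$$A\oplus B=Z_2(P,Q),\qquad r_{\gamma_*}(A)=2r(P),\qquad r(B)=r(Q).$$
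Theorem 6 with $t=2$ gives (3) and its equality cases for $\gamma=\gamma_*$.

Now let $\gamma<\gamma_*$, and let $A_*$ be the centred ball with the same $\lambda_\gamma$-measure as $A$. The sets $A\setminus A_*$ and $A_*\setminus A$ have equal $\lambda_\gamma$-measure, and $d\lambda_{\gamma_*}/d\lambda_\gamma$ is strictly increasing in $\|x\|$. Hence $r_\gamma(A)\le r_{\gamma_*}(A)$, with equality only if $A=A_*$ up to a null set. This proves (3).

Equality in (3) then requires that $P,Q$ be concentric balls and that $A$ agree with a centred ball up to a null set. Their common centre must therefore be $0$. Conversely, centred balls give equality.

Finally, let $\gamma>\gamma_*$. In the example of Section II, $r_\gamma(A)\to\infty$ while $r(A\oplus B)$ stays fixed, so (3) fails. ∎
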